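# Caching When Requests React to Hits and Misses: Half a Replacement per Request Is Necessary and Sufficient for No Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—Regret guarantees for caches that store whole files and rarely replace them assume that the requests are fixed in advance. Users, however, can notice a miss and react to it. We determine what this feedback costs. We consider one cache of $C$ equal-size files, a catalog of at least $2C$ files, and $T$ requests. Each request may depend on all earlier hits and misses, but on no other observation of the cache. Expected regret is measured on the realized trace, against the best schedule with $V$ replacements. The policy may load $r$ files per request in expectation. For $r\ge 1/2$ and $T\ge C+V$, the minimax dynamic regret is $\Theta(\sqrt{T(C+V)})$, the same order as for fixed requests. For every $r<1/2$ it is linear in $T$, even when $V=0$. When $V=o(T)$, the long-run hit-rate gap is $\Theta(1/C)$ for each fixed $r\in(1/4,1/2)$, and for $r\le1/4$ it tends to $1-2\sqrt r$ as $C$ grows. The optimal rate follows from a rounding theorem that preserves the expected hits of any fractional policy under reactive requests. We also give a polynomial-time policy that replaces at most one file per request and is optimal up to the square root of a logarithm.**

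***Index Terms*—Dynamic regret, online caching, adaptive adversary, replacement cost, randomized rounding.**

## I. Introduction

We first explain the question, then review the closest results, and then describe our approach and contributions.

### A. Background and Motivation

Zhou *et al.* [1] seek an edge caching policy that approaches the best dynamic policy in hindsight with no assumption on the requests. Their Nearly Optimal Cache (NOC) updates a vector of caching probabilities by gradient ascent and replaces at most one stored file per request. They prove sublinear dynamic regret for the probability vector.

A real cache stores a set of files. To inherit the guarantee it must choose this set at random, because deterministic whole-file policies have linear regret [4]. But randomization protects the cache only while the requests are independent of its random choices, and serving a request discloses one of those choices. A user who meets a slow start may retry, and an attacker can time the responses. Zhou *et al.* attribute part of the behavior of their small-area traces to users clicking the same content again. If such clicks depend on how the earlier ones were served, the trace is no longer independent of the cache.

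Drawing a new cache before every request restores independence, but can load $\Theta(C)$ files per request. This leaves a basic question. *How many replacements does a cache need in order to have no regret when requests react to hits and misses?*

### B. Most Related Work

Table I summarizes the known approaches.

*Fractional policies* [1], [2] have guarantees for every request sequence, but only for fractional hits.

*Policies with few replacements* reuse their randomness over time, through coupled rounding or a fixed perturbation [4]–[6]. Their guarantees are for requests fixed in advance.

*Policies that resample* the cache in every round [3], [7] tolerate reactive requests. However, two independent caches that hold each of $2C$ files with probability $1/2$ differ in $C/2$ files on average.

*Lower bounds* show that an adversary who sees the learner's past actions rules out sublinear regret with sublinearly many switches [8]. They do not say how much of a large cache must change when only one bit is disclosed per round.

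**TABLE I. Guarantees of no-regret caching policies**

| Approach | Whole files | Reactive requests | Loads per request |
|---|---|---|---|
| Fractional [1], [2] | No | Yes | $o(1)$, fractional |
| Reused randomness [4]–[6] | Yes | No | $o(1)$ |
| Resampling [3], [7] | Yes | Yes | up to $\Theta(C)$ |
| This paper | Yes | Yes | $1/2$, which is optimal |

### C. Methodology and Contributions

We control the distribution of the cache *conditional on the hits and misses so far*. After each request, we redraw the status of the requested file. For a suitable family of distributions, one swap then erases everything that the hit or miss disclosed. The following results hold for one cache of equal-size files and a catalog of at least $2C$ files.

▷ We prove a sharp threshold. Half a load per request, in expectation, gives the optimal order of dynamic regret for every cache size. Any smaller rate gives linear regret.

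▷ We describe the trade-off below the threshold, which has a second transition at $1/4$. Between $1/4$ and $1/2$ the hit-rate gap is of order $1/C$. Below $1/4$ its large-cache limit is exactly $1-2\sqrt r$.

▷ We round any fractional policy, including NOC, with no loss of expected hits. The cost is half a load per request plus a constant times the fractional movement.

▷ We give an explicit policy with at most one replacement per request. We also show that no regret is impossible if files are loaded only when they miss.

Section II gives the model and the main theorem. Section III presents the policies, and Section IV the lower bounds. Section V discusses further related work and Section VI concludes. Proofs are in the Appendix. We report no experiments.

## II. Problem Formulation

### A. System Model

The catalog has $N\ge2C$ files of unit size, and the initial cache is $S_0=\emptyset$. In round $t$ the policy chooses a set $S_t$ of at most $C$ files, using past requests and private randomness. A file $x_t$ is then requested, and $h_t=\mathbf 1\{x_t\in S_t\}$ records whether it hit. A missed file need not be stored. The number of *loads* is
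$$F=\sum_{t=1}^T|S_t\setminus S_{t-1}|.$$
A *demand policy* loads a file only immediately after a miss on that file.

A *fractional policy* chooses, as a function of $x_1,\dots,x_{t-1}$, a vector $y_t$ in
$$\mathcal K_C=\{y\in[0,1]^N:\|y\|_1\le C\}.$$
It earns $y_t(x_t)$. For a set $Q$ we write $y(Q)=\sum_{i\in Q}y(i)$.

### B. Reactive Environments

A *reactive environment* knows the policy. It chooses $x_t$ from $h_1,\dots,h_{t-1}$ and its own independent randomness $\omega$. It sees neither the cache nor the loads. Its information is $\mathcal F_t=\sigma(\omega,h_1,\dots,h_{t-1})$, which determines $x_1,\dots,x_t$.

A policy has *load rate* $r$ if $\mathbb EF\le rT$ in every reactive environment.

### C. Dynamic Regret

Let $\mathrm{OPT}_V$ be the largest value of $\sum_t\mathbf 1\{x_t\in U_t\}$ over sequences of $C$-sets with $\sum_{t<T}|U_{t+1}\setminus U_t|\le V$. Define
$$\text{DA-Regret}_T=\mathbb E\Big[\mathrm{OPT}_V-\sum_{t=1}^Th_t\Big].$$
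The benchmark is evaluated on the trace that actually occurred, as when an operator replays a log. Policies may know $T$ and $V$.

### D. Relationship Between Load Rate and Regret

Let $R_T^*(r)$ be the infimum, over policies of load rate $r$, of the worst-case dynamic regret over reactive environments.

For fixed $C$ and $r$, and any $V=V(T)=o(T)$, the *hit-rate gap* $\Gamma_C(r)$ is the long-run value of $R^*_T(r)/T$. Upper bounds on it refer to the limit superior and lower bounds to the limit inferior. All bounds are uniform in $N\ge2C$.

**Theorem 1 (Trade-off between loads and regret).**

1. If $r\ge1/2$ and $T\ge C+V$, then $R_T^*(r)=\Theta(\sqrt{T(C+V)})$, with absolute constants.
2. If $1/4<r<1/2$, then
$$\frac{1/2-r}{2C-1}\le\Gamma_C(r)\le\frac{9}{C}\Big\lceil\frac5{r-1/4}\Big\rceil^3 .$$
3. If $0\le r\le1/4$ and $C\ge2$, then
$$1-2\sqrt r-\frac1C\le\Gamma_C(r)\le1-2\sqrt r+O\Big(\sqrt{\frac{\log C}{C}}\Big).$$

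Appendix H derives this from the results below. For example, a large cache that loads one file per hundred requests can be made to lose about $80$ percentage points of hit rate, and a suitable policy loses no more.

## III. Policies for Reactive Environments

For a finite set $R$ with positive weights $w_i$, define the *conditional Poisson law* on $j$-subsets of $R$ by
$$\nu_{R,j}(A)=\frac{\prod_{i\in A}w_i}{e_j(R)},$$
where $e_j(R)$ is the normalizing sum. We represent empty slots by *placeholders*, which are items that are never requested and cost nothing to load.

### A. One-Swap Cache

Algorithm 1 keeps a conditional Poisson law on $C$-sets. A request changes the weight of the requested file only. Steps 4 to 6, which we call the *refresh*, move the cache to the new law and erase the disclosed bit.

---

**Algorithm 1: One-Swap Cache (OSC).**

**Input:** capacity $C$ and stepsize $\eta\in(0,1/2]$. Set $\epsilon=\eta^2$.

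**Initial:** give weight $1$ to $2C$ placeholders and weight $0$ to every file. Let $S$ be a uniform $C$-set of placeholders.

**For** $t=1,\dots,T$:

1. Serve $x=x_t$ from $S$. Let $R$ be the set of items other than $x$ with positive weight.
2. Compute $\displaystyle p=\frac{w_xe_{C-1}(R)}{w_xe_{C-1}(R)+e_C(R)}$ and $\displaystyle\hat p=\frac{e^\eta p}{1-p+e^\eta p}$.
3. Let $p'$ be $\hat p$ clipped to $[\epsilon,1-\epsilon]$, and set $\displaystyle w_x=\frac{p'}{1-p'}\cdot\frac{e_C(R)}{e_{C-1}(R)}$.
4. Draw $a\sim\mathrm{Bernoulli}(p')$.
5. If $a=1$ and $x\notin S$, draw $A\sim\nu_{R,C-1}$ and replace a uniform element of $S\setminus A$ by $x$.
6. If $a=0$ and $x\in S$, draw $A\sim\nu_{R,C}$ and replace $x$ by a uniform element of $A\setminus S$.

---

The set $A$ is only a list of names and is not loaded. The recursion $e_j(R)=e_j(R-i)+w_ie_{j-1}(R-i)$ computes the sums and samples $A$ in $O(|R|C)$ arithmetic operations.

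**Theorem 2 (Dynamic regret of OSC).** OSC replaces at most one file per request. In every reactive environment, $\mathbb EF\le(1/2+\eta^2/8)T$ and
$$\text{DA-Regret}_T\le3\eta T+\frac{7(C+V)\ln(1/\eta)}{\eta}.$$
If $\rho=(C+V)/T\le1/16$, then $\eta=\sqrt{\rho\ln(1/\rho)}$ gives regret at most $7\sqrt{T(C+V)\ln(1/\rho)}$.

The proof is in Appendix B.

### B. Rounding an Arbitrary Fractional Policy

The next theorem removes the logarithm and separates learning from concealment.

**Theorem 3 (Rounding under reactive requests).** For every fractional policy there is a whole-file policy such that, in every reactive environment,
$$\Pr(i\in S_t\mid\mathcal F_t)=y_t(i)\quad\text{for all } i \text{ and } t,$$
and
$$\mathbb EF\le\|y_1\|_1+\mathbb E\sum_{t<T}\Big[2y_t(x_t)\big(1-y_t(x_t)\big)+96\,\|y_{t+1}-y_t\|_1\Big].$$

The proof is in Appendix C. It uses an optimal coupling between consecutive laws, and we make no claim about its running time.

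The first term in the brackets is at most $1/2$. Any bound on fractional hits that holds for all request sequences therefore transfers to the expected hits of a real cache. For NOC, with stepsizes $t^{-(1-\delta)/2}$, the cost is at most $T/2+O(T^{(1+\delta)/2})$ loads.

### C. Policies With Fewer Loads

*1) Between one quarter and one half:* About half of the loads in a refresh refill the slot left by an evicted hit. With a few spare slots, we can postpone this work to the end of a block of requests. Most evictions and admissions in the block then cancel.

**Theorem 4.** For every integer $q\ge1$, $\ \Gamma_C(1/4+5/q)\le9q^3/C$.

The proof is in Appendix D.

*2) Below one quarter:* Now the policy cannot afford to erase every disclosed bit. After a hit, it keeps the file with its fractional probability. After a miss, it admits the file with a probability reduced to meet the budget.

**Theorem 5.** For $0\le r\le1/4$ and $C\ge2$, demand policies of load rate $r$ attain a hit-rate gap of at most $1-2\sqrt r+O(\sqrt{\log C/C})$.

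The proof is in Appendix E.

## IV. Lower Bounds and Comparison With Previous Methods

The bounds in this section use a static benchmark, so they hold for every $V\ge0$.

### A. Necessity of Half a Load

**Theorem 6.** For every policy there is a reactive environment in which
$$\text{DA-Regret}_T\ge\frac{(T-1)/2-\mathbb EF}{2C-1}.$$
If the policy is a demand policy, then in the same environment $\text{DA-Regret}_T\ge(T-2)/(8C-2)$.

The proof is in Appendix F. A no-regret cache must therefore load files that were not just requested.

### B. Users Who Retry

A fixed workload already defeats policies that rarely replace. The *retry workload* has $\tau$ users, each assigned a different file, and a queue of $n-1$ further files. The users request their files in round-robin order. After a miss, a user keeps the same file. After a hit, the user puts the file at the back of the queue and takes the one at the front.

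**Theorem 7.** Let $n>C$ and $N\ge n+\tau-1$. On the retry workload, every run of every policy satisfies
$$\sum_th_t\le\frac{n-1}{n-C}F+n-1,\qquad \mathrm{OPT}_0\ge\frac{CT}{n+\tau-1}.$$

The proof is in Appendix G. Take $\tau=1$ and $n=C+1$. A policy with $o(T)$ loads then has hit rate tending to zero, while a fixed cache achieves $C/(C+1)$. Under a hard capacity limit, the known guarantees of sublinear regret together with sublinear update cost thus cannot extend to this workload.

Say that an environment has *delay* $\tau$ if $x_t$ depends on $h_s$ only for $s\le t-\tau$.

**Corollary 1.** Fix $C$ and $\tau$, and let $N\ge2C+\tau-1$ and $V=o(T)$. Against environments of delay $\tau$, the least load rate that permits sublinear regret is $\Theta(\min\{1,C/\tau\})$.

The proof is also in Appendix G. Feedback matters most when few other requests arrive between a response and the reaction to it, as at a lightly loaded edge cache.

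*Remark:* It is essential that only hits and misses are disclosed. An environment that saw $S_{t-1}$ could fix $2C$ files and request uniformly among $C$ of them that are absent from $S_{t-1}$. The expected hits would be at most $\mathbb EF/C$, while $\mathrm{OPT}_0\ge T/2$. No regret would then require a load rate of at least $C/2$.

## V. Related Work

### A. Dynamic Regret and Adaptive Adversaries

Dynamic regret originates with Zinkevich [9], and its minimax rate for convex losses is due to Zhang *et al.* [10]. Mhaisen and Iosifidis [11] study it with a fixed charge per switch. The $\sqrt{CT}$ lower bound for static caching regret is from [2], [3], and Appendix H repeats that argument over blocks.

Adversaries that see the whole state are classical in competitive analysis [12]. Policy regret [13] evaluates the benchmark on the requests that it would itself have caused. It is linear against unrestricted adaptive adversaries, and we do not study it.

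### B. Sampling With a Fixed Size

Conditional Poisson laws are classical [14], [15]. The nested coupling behind Lemma 1 is known [16] and is an instance of stochastic covering [17].

Lemma 3 is related to correlated sampling on the hypersimplex [18]. We also recall, without having checked their statements, 2026 preprints by Anari, Haqi and Ma and by Cesari and Colomboni on constant-factor stability for these laws. We claim no novelty for Lemmas 1 to 3 and prove them in the form we need.

Redrawing whatever an access has disclosed is a familiar idea from oblivious RAM [19]. To our knowledge, the rounding guarantee under hit and miss feedback and the trade-off in Theorem 1 are new.

## VI. Conclusion

A cache of equal-size files can approach the best dynamic schedule with $o(T)$ replacements even when requests react to its hits and misses. One replacement per request, the limit that NOC observes, is enough for this. For catalogs of at least $2C$ files, the required average is exactly one half. Large caches lose little at one quarter, and below that their gap approaches $1-2\sqrt r$. The exact gap for finite $C$, unequal file sizes and networks of caches remain open.

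## Appendix: Proofs

### A. Preliminaries

**Lemma 1.** Let $1\le j\le|R|$. Draw $A\sim\nu_{R,j-1}$ and $A'\sim\nu_{R,j}$ independently, and let $z$ be uniform in $A'\setminus A$. Then $(A+z,A'-z)$ has law $\nu_{R,j}\otimes\nu_{R,j-1}$.

*Proof:* A pair $(B,B')$ of sizes $(j,j-1)$ arises from $(B-z,B'+z)$ for each $z\in B\setminus B'$. Each such pair has the same product of weights as $(B,B')$, and selects the required $z$ with probability $1/|B\setminus B'|$. Summing over $z$ proves the claim. ∎

We use three consequences.

* **Resizing.** A sample of $\nu_{R,j}$ can be turned into a sample of $\nu_{R,j'}$ by adding $j'-j$ elements, or by removing $j-j'$ elements.
* **Negative correlation.** The marginals of $\nu_{R,j}$ dominate those of $\nu_{R,j-1}$, with total difference $1$. So membership indicators are negatively correlated, and conditioning on one of them changes the other marginals by at most $1$ in total.
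* **Refresh.** Suppose that $S$ contains $x\notin R$ with probability $p$, and that $S\setminus\{x\}$ has law $\nu_{R,j-h}$ given $h=\mathbf 1\{x\in S\}$. Apply steps 4 to 6 of Algorithm 1 with $j$ in place of $C$. Given $(h,a)$, the new set contains $x$ exactly when $a=1$, and its other elements have law $\nu_{R,j-a}$. Hence *the new set is independent of $h$*. A swap occurs with probability $p(1-p')+p'(1-p)$.

We also need two standard facts about gradient ascent, defined by $y_1=0$ and $y_{t+1}=\Pi_{\mathcal K_C}(y_t+\eta\mathbf 1_{x_t})$.

First, the projection subtracts a common nonnegative number from all coordinates and clips them to $[0,1]$. That number is positive only if the result has sum $C$. So only coordinate $x_t$ can increase, by at most $\eta$, and the sum never decreases. Therefore
$$\|y_{t+1}-y_t\|_1\le2\eta.\tag{1}$$

Second, for $u_t\in\mathcal K_C$, nonexpansiveness of the projection gives
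$$2\eta\big(u_t(x_t)-y_t(x_t)\big)\le\|y_t-u_t\|_2^2-\|y_{t+1}-u_t\|_2^2+\eta^2.$$
On the unit cube, $\|y-u'\|_2^2-\|y-u\|_2^2\le2\|u'-u\|_1$. If $\sum_t\|u_{t+1}-u_t\|_1\le2V$, summing gives, for every request sequence,
$$\sum_t\big(u_t(x_t)-y_t(x_t)\big)\le\frac{C+4V}{2\eta}+\frac{\eta T}2.\tag{2}$$

### B. Proof of Theorem 2

Let $\mu_t$ be the conditional Poisson law on $C$-sets given by the weights at the start of round $t$. It depends only on past requests. By the refresh property and induction, $S_t$ has law $\mu_t$ given $\mathcal F_t$. Thus $\mathbb E[h_t\mid\mathcal F_t]=p_t$, the value of $p$ in round $t$.

All marginals stay at most $1-\epsilon$. This holds initially. If it holds in some round, then $p'\ge p$, so the other marginals do not increase.

*Loads.* We have $p'-p\le\max\{\eta/4,\epsilon\}\le\eta/2$. The swap probability is therefore
$$\tfrac12-2\big(p-\tfrac12\big)\big(p'-\tfrac12\big)\le\tfrac12+\tfrac12(p'-p)^2\le\tfrac12+\tfrac{\eta^2}8.$$

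*A lazy benchmark.* Fix a request sequence and a benchmark $(U_t)$. Let $W_1$ consist of $C$ placeholders. If $x_t\in U_t\setminus W_t$, form $W_{t+1}$ by replacing some $z\in W_t\setminus U_t$ with $x_t$. Otherwise let $W_{t+1}=W_t$.

Each maximal stay of a file in the benchmark causes at most one such swap. So there are at most $C+V$ swaps, and $(W_t)$ loses at most $C+V$ hits relative to $(U_t)$. All items of $W_t$ have positive weight.

*Potential.* The ratio $\mu_{t+1}(W_t)/\mu_t(W_t)$ equals $p'/p$ if $x_t\in W_t$, and $(1-p')/(1-p)$ otherwise. Clipping ensures $p'\ge(1-\epsilon)\hat p$ and $1-p'\ge(1-\epsilon)(1-\hat p)$. Hoeffding's lemma gives $\ln(1-p+e^\eta p)\le\eta p+\eta^2/8$. Hence
$$\ln\frac{\mu_{t+1}(W_t)}{\mu_t(W_t)}\ge\eta\big(\mathbf 1\{x_t\in W_t\}-p_t\big)-3\eta^2.$$

At a swap, negative correlation under $\mu_{t+1}$ gives
$$\frac{\mu_{t+1}(W_{t+1})}{\mu_{t+1}(W_t)}=\frac{w_{x_t}}{w_z}=\frac{\Pr(x_t\in S,\,z\notin S)}{\Pr(z\in S,\,x_t\notin S)}\ge\epsilon^2.$$

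Finally, $\mu_1(W_1)\ge4^{-C}$ and $\mu_{T+1}(W_{T+1})\le1$. Telescoping yields
$$\mathrm{OPT}_V-\sum_tp_t\le C+V+3\eta T+\frac{2C\ln2+4(C+V)\ln(1/\eta)}\eta.$$
Since $\eta\le1/2$, this is at most the stated bound. Take expectations. For the tuned stepsize, use $\ln(1/\eta)\le\frac12\ln(1/\rho)$. ∎

### C. Proof of Theorem 3

**Lemma 2.** Let $S\sim\nu_{R,j}$ with $1\le j\le|R|-1$, and let $y_i$ be its marginals. Put
$$d_i=y_i(1-y_i),\qquad D=\sum_id_i,\qquad c_{il}=y_iy_l-\Pr(i,l\in S).$$
For $i\ne l$ we have $c_{il}\ge d_id_l/(D+3)$. If $y_i\ge1/2>y_l$, then also $c_{il}\ge d_id_l/(2D)$.

*Proof:* Write $c=c_{il}$ and let $S'$ be an independent copy of $S$. Lemma 1, applied to $R-i$, gives
$$c=d_i\big[\Pr(l\in S\mid i\notin S)-\Pr(l\in S\mid i\in S)\big]=\mathbb E\,\frac{\mathbf 1\{i\in S\setminus S',\ l\in S'\setminus S\}}{|S'\setminus S|},$$
where the fraction is zero off the indicated event. Put $s=y_i(1-y_l)+y_l(1-y_i)$. That event has probability
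$$\big(y_i(1-y_l)+c\big)\big(y_l(1-y_i)+c\big)\ge d_id_l+cs.$$

On the event, $S-i$ and $S'-l$ are independent with law $\nu_{R-i-l,\,j-1}$. Let $\pi_k$ be the marginals of this law and $D'=\sum_k\pi_k(1-\pi_k)$. The conditional mean of $|S'\setminus S|$ is $1+D'$. By Jensen's inequality,
$$c\,(1-s+D')\ge d_id_l.$$

The marginals $\pi_k$ result from two conditionings, so $D'\le D+2$. This proves the first bound.

Now let $y_i\ge1/2>y_l$. Exactly one of $i,l$ lies in $S$ with probability $s+2c\ge1/2$. Given this event, the other marginals are the $\pi_k$. The law of total variance therefore gives $D'\le2(D-d_i-d_l)$. Also $1-s\le y_l+(1-y_i)\le2d_l+2d_i$. Thus $1-s+D'\le2D$. ∎

For a vector $y$ with entries in $[0,1]$ and sum $C$, let $\mu_y$ be the maximum-entropy law on $C$-sets with marginals $y$. On the coordinates with $0<y_i<1$ it is a conditional Poisson law [15]. As in any exponential family, the normalized log-weights depend smoothly on those marginals.

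The map $y\mapsto\mu_y$ is continuous up to the boundary. Indeed, the polytope of laws with marginals $y$ varies continuously with $y$, and entropy is continuous and strictly concave.

**Lemma 3.** There is a coupling of $S\sim\mu_y$ and $S'\sim\mu_{y'}$ with $\mathbb E|S'\setminus S|\le48\|y'-y\|_1$.

*Proof:* Put $b=y'-y$ and $\beta=\|b\|_1/2$, and assume $b\ne0$. Let $g$ be a function on $C$-sets that changes by at most $1$ under a swap. By Kantorovich duality and continuity, it suffices to bound the derivative of $\mathbb E_{\mu_{y+\xi b}}\,g$ by $96\beta$ for $0<\xi<1$.

On this open segment the set $R$ of fractional coordinates is fixed. Use the notation of Lemma 2, let $X_i=\mathbf 1\{i\in S\}$, and let $\phi_i$ be the derivative of $\ln w_i$. The sum $\sum_iX_i$ is constant, and Lemma 1 gives $|\mathrm{Cov}(g,X_i)|\le d_i$. So for every real $m$,
$$\Big|\frac{d}{d\xi}\mathbb Eg\Big|=\Big|\sum_i(\phi_i-m)\,\mathrm{Cov}(g,X_i)\Big|\le\sum_id_i|\phi_i-m|.\tag{3}$$

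Differentiating the marginals gives $b_i=\sum_{l\ne i}c_{il}(\phi_i-\phi_l)$. Summing over the $i$ with $\phi_i>m$ yields
$$\sum_{\phi_i>m\ge\phi_l}c_{il}(\phi_i-\phi_l)\le\beta.$$
The symmetric bound holds for $\phi_i<m\le\phi_l$.

Suppose that $A,B\subseteq R$ satisfy $c_{il}\ge d_id_l/\Lambda$ for all distinct $i\in A$ and $l\in B$. Write $d(B)=\sum_{l\in B}d_l$, and let $m_B$ be a $d$-weighted median of $\phi$ on $B$. The two bounds at $m=m_B$ give
$$\sum_{i\in A}d_i|\phi_i-m_B|\le\frac{4\Lambda\beta}{d(B)}.\tag{4}$$

*Case $D\ge1/2$.* Take $A=B=R$ and $\Lambda=D+3\le7D$. Then (3) is at most $28\beta$.

*Case $D<1/2$.* Split $R$ into the items with marginal below $1/2$ and the rest. Consider the sum of $y_i$ over the first class and the sum of $1-y_i$ over the second. Each lies between the $d$-weight of its class and twice that weight, so both are below $1$. Their difference is an integer, so they are equal. Each class therefore has weight at least $D/3$.

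Name the classes $A$ and $B$ so that $d(A)\ge d(B)$. With $\Lambda=2D$, (4) gives
$$\sum_{i\in A}d_i|\phi_i-m_B|\le24\beta,\qquad\sum_{i\in B}d_i|\phi_i-m_A|\le24\beta.$$
The first inequality implies $d(A)|m_A-m_B|\le48\beta$. So (3) at $m=m_B$ is at most $(24+24+48)\beta$. ∎

To prove the theorem, extend $y_t$ by $C$ placeholders, each of marginal $1-\|y_t\|_1/C$. The sum becomes $C$, and $\ell_1$ distances at most double. Draw $S_1\sim\mu_{y_1}$, which loads $\|y_1\|_1$ real files in expectation.

Suppose that $S_t$ has law $\mu_{y_t}$ given $\mathcal F_t$. If $0<y_t(x_t)<1$, refresh $x_t$ within the fractional coordinates, with $p'=p=y_t(x_t)$. Otherwise $h_t$ discloses nothing, and we leave the set unchanged. The result has law $\mu_{y_t}$ given $\mathcal F_{t+1}$, at an expected cost of at most $2y_t(x_t)(1-y_t(x_t))$.

Now apply the transition kernel of the coupling in Lemma 3. This gives a set $S_{t+1}$ with law $\mu_{y_{t+1}}$ given $\mathcal F_{t+1}$, at the stated additional cost. ∎

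### D. Proof of Theorem 4

We first reduce to a fixed fractional vector.

**Lemma 4.** Fix integers $L\ge1$ and $1\le C'\le C$, and a number $\gamma\ge0$. Suppose that for every $y\in\mathcal K_{C'}$ there is an $L$-round policy of capacity $C$, starting empty, such that in every reactive environment
$$\mathbb EF\le rL,\qquad\mathbb E\sum_{t\le L}\big(y(x_t)-h_t\big)\le\gamma L.$$
Then $\Gamma_C(r)\le\gamma+1-C'/C$. If these are demand policies, so is the resulting policy.

*Proof:* Run gradient ascent on $\mathcal K_{C'}$ with $\eta=\sqrt{(C+V)/T}$. Every $L$ rounds, empty the cache and start the given policy for the current iterate, with fresh randomness. Stay empty in an incomplete final phase.

Within a phase, no coordinate rises by more than $\eta L$. Apply (2) with $u_t=(C'/C)\mathbf 1_{U_t}$. The regret is at most
$$\Big(\gamma+1-\frac{C'}C\Big)T+\frac{C+4V}{2\eta}+\frac{\eta T}2+\eta LT+L.$$
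All terms after the first are $o(T)$. ∎

Let $B=q^2$, $M=10q^3$ and $C'=C-9q^3$. We may assume $C'\ge1$, since the gap is at most $1$. Fix $y\in\mathcal K_{C'}$. Always store the files with $y_i=1$, and never those with $y_i=0$.

Let $R_0$ consist of the remaining files and $M$ placeholders with $y_i=1/2$. Use the weights $w_i=y_i/(1-y_i)$, and put $k=\lceil y(R_0)\rceil+B+1$.

*The policy.* Work in blocks of $B$ requests. At the start of a block, the stored subset of $R_0$ has law $\nu_{R_0,k}$. After each request for a file $x\in R_0$, store $x$ with probability $y_x$ and change nothing else.

Let $Q$ be the set of files of $R_0$ requested so far in the block. Let $H$ count those whose first request hit. Put $R=R_0\setminus Q$ and $j=k-H$. By induction, given the environment's information, the files of $Q$ are stored independently with probabilities $y_i$. The stored subset of $R$ is independent of them and has law $\nu_{R,j}$.

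At the end of the block, let $Z$ be the number of stored files of $Q$. Given $Z$, their law is $\nu_{Q,Z}$. Draw $J$ independently, distributed as $|A\cap Q|$ for $A\sim\nu_{R_0,k}$. Resize the two parts to sizes $J$ and $k-J$. This restores the conditional law $\nu_{R_0,k}$, with at most $(J-Z)^++(H-J)^+$ loads.

The number of stored files never exceeds $C'+M/2+2B+2\le C$.

*The marginals.* We claim that every file $i\in R$ has conditional marginal in $[y_i,\,y_i+1/q]$.

By the choice of $k$, we have $1\le j-y(R)\le2B+2$. In particular $1\le j\le|R|-1$, because $|R|-y(R)\ge M/2\ge2B+3$.

Put $\lambda=e_{j-1}(R-i)/e_j(R-i)$ and $p_l=\lambda w_l/(1+\lambda w_l)$. The marginal of $i$ is $p_i$. A sum of independent Bernoulli$(p_l)$ variables over $l\in R-i$ takes the values $j-1$ and $j$ with equal probability. Its law is log-concave, so both values are modes.

Darroch's theorem [20] states that each mode of a sum of independent Bernoulli variables is within $1$ of its mean. So this mean lies in $[j-1,j]$, and
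$$0\le\sum_{l\in R-i}(p_l-y_l)\le2B+3.$$
All terms have the sign of $\lambda-1$, so $\lambda\ge1$. Each placeholder contributes $(\lambda-1)/(2\lambda+2)$. Consequently
$$0\le p_i-y_i=\frac{(\lambda-1)y_i(1-y_i)}{1-y_i+\lambda y_i}\le\frac{\lambda-1}{\lambda+1}\le\frac{4B+6}M\le\frac1q,$$
which proves the claim.

*Hits and loads.* A request for $x$ hits with conditional probability at least $y_x$. Its redraw therefore causes a load with probability at most $(1-y_x)y_x\le1/4$.

Given the environment's information at the end of the block, $Z$ has mean $y(Q)$ and $J$ has mean in $[y(Q),y(Q)+q]$. Both have variance at most $B/4$, by independence and by negative correlation respectively. Hence $\mathbb E(J-Z)^+\le2q$ and $\mathbb E(y(Q)-J)^+\le q/2$.

The difference between $H$ and the sum of its conditional hit probabilities is a martingale of variance at most $B/4$. By the claim, $\mathbb E(H-y(Q))^+\le q+q/2$. Hence $\mathbb E(H-J)^+\le2q$.

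A block thus costs at most $B/4+4q$ expected loads. Take $L=BC$, so that the initial filling adds at most $1/B\le1/q$ per request. Lemma 4 applies with $\gamma=0$ and $r=1/4+5/q$. ∎

### E. Proof of Theorem 5

Put $\Delta=\lceil\sqrt{8C\ln C}\rceil$, $C'=C-\Delta$ and $L=C^3$. If $r<1/C$ or $C'<1$, the empty cache already meets the bound. Otherwise fix $y\in\mathcal K_{C'}$.

For each file, define a target hit rate $g_i$ and an admission probability $b_i$. If $y_i(1-y_i)\le r$, let $g_i=b_i=y_i$. Otherwise let
$$g_i=\frac r{1-y_i}<y_i,\qquad b_i=\frac{g_i(1-y_i)}{1-g_i}<y_i.$$
With $a_i=1-y_i+b_i$, both cases satisfy
$$a_i\ge r,\qquad b_i=a_ig_i,\qquad(1-g_i)b_i\le r,\qquad y_i-g_i\le1-2\sqrt r.$$
The last inequality follows from $(1-y)+r/(1-y)\ge2\sqrt r$ and $r\le1/4$.

*Without the capacity limit.* Start empty. After a hit on $i$, keep it with probability $y_i$. After a miss on $i$, load it with probability $b_i$.

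Let $Z_t^i=\mathbf 1\{i\in S_t\}$. No current bit has been observed since it was drawn. So, given $\mathcal F_t$, the bits are independent with means in $\{0,b_i,y_i\}$.

Given the full state, a request for $i$ changes $Z^i$ by $b_i-a_ih_t=a_i(g_i-h_t)$ in expectation. Telescoping for each file gives
$$\mathbb E\sum_t(g_{x_t}-h_t)=\sum_i\frac{\mathbb EZ^i_{L+1}}{a_i}\le\frac Cr\le\frac LC .$$
In the same way, the expected number of loads is at most
$$\mathbb E\sum_t\big[(1-g_{x_t})b_{x_t}+b_{x_t}(g_{x_t}-h_t)\big]\le rL+\sum_ig_i\,\mathbb EZ_{L+1}^i\le rL+C.$$

*With the capacity limit.* In each round of the unconstrained run, Bernstein's inequality gives
$$\Pr(|S_t|>C)\le e^{-\Delta^2/(2C)}\le C^{-4}.$$
The real policy follows that run until it would overflow, and then stays empty for the rest of the phase. The two runs, including their requests, agree with probability at least $1-1/C$. This adds no loads, and adds at most $2L/C$ to $\mathbb E\sum_t(y(x_t)-h_t)$.

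Finally, stay empty for the whole phase with probability $1/C$. The expected loads are then at most $(1-1/C)(rL+C)\le rL$. Lemma 4 with $\gamma=1-2\sqrt r+4/C$ bounds the gap by $1-2\sqrt r+(\Delta+4)/C$. ∎

### F. Proof of Theorem 6

Fix $2C$ files. The environment requests one of them that minimizes $\Pr(i\in S_t\mid\mathcal F_t)$. These probabilities sum to at most $C$, so the minimum equals $1/2-\delta_t$ for some $\delta_t\ge0$.

Put $G=\sum_t\mathbb E\delta_t$. The policy has $T/2-G$ expected hits, and $\mathrm{OPT}_0\ge T/2$. So the regret is at least $G$.

Let $t\ge2$ and condition on $\mathcal F_t$.

* If $h_{t-1}=0$, then $x_{t-1}$ was absent from $S_{t-1}$. It is loaded with probability at least $1/2-\delta_t$.
* If $h_{t-1}=1$, then at most $C-1$ of the other $2C-1$ files were in $S_{t-1}$. In expectation, at least $(2C-1)(1/2-\delta_t)$ of them are in $S_t$.

In both cases,
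$$\mathbb E\big[\,|S_t\setminus S_{t-1}|\ \big|\ \mathcal F_t\big]\ge\tfrac12-(2C-1)\delta_t.$$
Summing over $t$ proves the first bound.

A demand policy loads nothing after a hit, so $\delta_t\ge h_{t-1}/(4C-2)$. Hence $(4C-2)G\ge T/2-G-1$, which gives the second bound. ∎

### G. Proofs of Theorem 7 and Corollary 1

The workload uses $n+\tau-1$ files. The $C$ most requested of them give the bound on $\mathrm{OPT}_0$.

A file that hits leaves the queue only at the $(n-1)$th later hit. So any $n$ consecutive hits are on distinct files, and at least $n-C$ loads occur between the first and the last of them.

If there are $H\ge1$ hits, they contain $\lfloor(H-1)/(n-1)\rfloor$ such groups that overlap only at their endpoints. Thus $F\ge(n-C)\lfloor(H-1)/(n-1)\rfloor$, which proves the theorem.

For the corollary, the retry workload has delay $\tau$. With $n=2C$, sublinear regret requires $r\ge C/(4C+2\tau)$.

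Conversely, rate $1/2$ suffices by Theorem 1. Rate $C/\tau$ also suffices. Apply the proof of Lemma 4 with $L=\tau$ and $C'=C$, and keep one fresh sample with marginals $y$ throughout each phase. The requests of a phase cannot depend on that sample, so $\gamma=0$. ∎

### H. Proof of Theorem 1

*Part 1, upper bound.* Apply Theorem 3 to gradient ascent with $\eta=\sqrt{(C+V)/T}$. By (2), the regret is at most $\frac52\sqrt{T(C+V)}$. By (1), $\mathbb EF\le T/2+192\eta T$.

Now stay empty throughout with probability $\min\{1,384\eta\}$. This lowers the load rate to at most $1/2$ and adds at most $384\eta T$ to the regret.

*Part 1, lower bound.* Draw the requests independently and uniformly from $2C$ files, grouped into $C$ pairs. Every policy has at most $T/2$ expected hits.

Use $k=1+\lfloor V/C\rfloor$ blocks of length $\ell=\lfloor T/k\rfloor\ge C$. In each block the benchmark stores the more requested file of every pair. It keeps its last cache for any remaining rounds, and so makes at most $(k-1)C\le V$ replacements.

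The difference $X$ between the two counts of a pair in a block has variance $\sigma^2=\ell/C\ge1$, and $\mathbb EX^4\le4\sigma^4$. Hölder's inequality gives $\mathbb E|X|\ge\sigma/2$. The regret is therefore at least $kC\sigma/4\ge\sqrt{T(C+V)}/8$.

*Part 2.* Use Theorem 6, and Theorem 4 with $q=\lceil5/(r-1/4)\rceil$.

*Part 3.* The upper bound is Theorem 5. For the lower bound, apply Theorem 7 with $\tau=1$. If $r=0$, take $n=C+1$. Otherwise take $n=\lceil C/(1-\sqrt r)\rceil\le2C$. Then
$$1-\sqrt r-\frac1C\le\frac Cn\le1-\sqrt r,$$
and so
$$\Gamma_C(r)\ge\frac Cn-\frac r{1-C/n}\ge1-2\sqrt r-\frac1C.\qquad∎$$
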